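# Algorithmic and Information-Theoretic Limits on the Sparse Subgraph Alignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subgraph alignment problem, one observes an Erdős–Rényi graph $G$ on $n$ vertices and an anonymized random induced subgraph $H$ on $m$ vertices. Computing a maximum a posteriori (MAP) estimate amounts to finding an induced copy of $H$ in $G$. We study the sparse regime, in which the edge probability is $d/m$ and $n=m^{t+o(1)}$ for fixed $d>0$ and $t>1$. We identify two thresholds $\varrho(d)\le\kappa(d)$, which are distinct for every $d>1$.

For $t>\kappa(d)$, an induced copy can be found in polynomial time. For $\varrho(d)<t<\kappa(d)$, copies exist even when $H$ is independent of $G$, but every algorithm of noise sensitivity $o(m)$ fails to find one. This class includes normalized polynomials of degree $o(m)$. For $t<\varrho(d)$, a positive fraction of the hidden correspondence can be recovered, and we determine the optimal fraction for all but countably many $t$. Both thresholds come from one distributional fixed-point equation. We also prove a corresponding algorithm and sensitivity lower bound for every pattern with $n^{o(1)}$ vertices in a polynomially sparse random graph.

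## I. Introduction

Locating a given pattern inside a large graph is a basic task in computer vision, chemistry and network analysis, and it is NP-hard in the worst case. Shiu, Cheng and Wang [1] proposed an average-case version, the *subgraph alignment problem*. The base graph is $G\sim\mathrm{ER}(n,p)$, and the pattern $H$ is an anonymized induced subgraph on $m$ random vertices.

The revised version of [1] shows that exact recovery has its threshold at $mh(p)=2\log n$ when the average degree of $H$ is at least a large multiple of $\log m$. Here $h$ is the binary entropy function and $p\le 1/2$. The estimator is an exhaustive search for an induced copy of $H$. That work leaves open when the search can be done efficiently, what happens for sparser patterns, and what can be said about partial recovery.

We address these questions for patterns of constant average degree $d$, with $n=m^{t+o(1)}$ and $t>1$. Exact recovery is impossible here, because $H$ has isolated vertices. The entropy condition of [1] would place a transition at $t=d/2$. We show that there are two transitions, both at larger values of $t$.

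Our contributions are the following.

1. **An exact algorithmic threshold at every finite degree.** For $t>\kappa(d)$, a polynomial-time algorithm finds an induced copy of $H$. A variant of bounded sensitivity embeds all but an arbitrarily small fraction of $H$, not necessarily as an induced subgraph. For $\varrho(d)<t<\kappa(d)$, even this weaker task requires sensitivity of order $m$, which is the sensitivity of exhaustive search. The lower bound concerns sensitivity and is not a bound on running time.
2. **Arbitrary patterns.** For patterns with $n^{o(1)}$ vertices, the analogous threshold is a graph parameter that interpolates between degeneracy and maximum density.
3. **Information-theoretic limits.** Above $\varrho(d)$, the pair $(G,H)$ is statistically indistinguishable from an independent pair. Below $\varrho(d)$, we find the optimal fraction of correctly aligned vertices, outside a countable set of $t$. For every $t>1$, polynomials whose degree is a small multiple of $m$ cannot detect the correlation.

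### A. Related Work

Maximum density determines when a fixed pattern appears in a random graph [2]. Induced containment of one random graph in another was studied experimentally in [3] and settled for constant densities in [4], [5]. For $p=1/2$, low-degree hardness of detecting a planted random subgraph was proved in [6].

Sharp thresholds for restricted classes of search algorithms are known for independent sets in the limit of large degree [7], [8]. Recent work treats common induced subgraphs of dense graphs [9] and induced matchings [10]. Our threshold is exact at each fixed $d$.

The lower bound uses the overlap gap method of Gamarnik and Sudan [11], in the sequential form due to Wein [8], together with a positive-correlation argument of Huang and Sellke [12]. The algorithm uses Spencer's safe extensions [13]. A related tree-by-tree greedy procedure appears in [14]. That a core can obstruct local methods is familiar from locked constraint satisfaction problems [15]. The main new step here is an exact dichotomy: either the pattern can be dismantled into bounded safe extensions, or it contains a core that produces an overlap gap.

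Our information-theoretic results are counterparts of results for correlated graphs of equal size by Ding and Du [16] and Du [17]. See also [18] for planted subgraphs. Their proofs borrow the orbit decomposition of [19] and the restriction to closed orbits of [20]. We rely on the analysis of densest subgraphs by Anantharam and Salez [21].

### B. Overview of the Paper

Section II formulates the problem, and Section III states the results. Section IV proves them from three lemmas, whose proofs are in the appendices. Section V lists open questions.

### C. Notation

For vertex sets $U,W$ of a graph $F$, let $e(U)$ count the edges inside $U$, and let $e(U,W)$ count the edges between disjoint $U$ and $W$. Let $\bar e_F(U)$ count the edges with at least one endpoint in $U$. We write $\bar e_C$ for $\bar e_{H[C]}$, so that $\bar e_C(U)=e(C)-e(C\setminus U)$.

The *maximum density* of a graph is $\max_U e(U)/|U|$. We write $[x]_0^1=\min\{1,\max\{0,x\}\}$ and $(n)_v=n(n-1)\cdots(n-v+1)$. Logarithms are natural, and "w.h.p." means with probability tending to one.

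## II. Problem Formulation

### A. Sparse Subgraph Pair Model

Except in Theorem 4, we fix $d>0$ and $t>1$ and let $m\to\infty$ with
$$p=d/m,\qquad n=m^{t+o(1)}. \tag{1}$$

In the *pair model* $\mathbb P$ of [1], we draw $G\sim\mathrm{ER}(n,p)$ and an independent uniform injection $\sigma:[m]\to[n]$. The pattern $H$ on $[m]$ contains the edge $ij$ exactly when $G$ contains $\sigma(i)\sigma(j)$. In the notation of [1], $\mathcal S=\sigma([m])$ and $\pi=\sigma^{-1}$.

In the *independent model* $\mathbb Q$, the graphs $G\sim\mathrm{ER}(n,p)$ and $H\sim\mathrm{ER}(m,p)$ are independent.

### B. Recovery Criteria

A *copy* of $H$ is an injection $[m]\to[n]$ that maps edges to edges. It is *induced* if it also maps non-edges to non-edges. An *$\eta$-partial copy* is a partial map whose restriction to some set $A$ with $|A|\ge(1-\eta)m$ is a copy of $H[A]$.

**Criterion 1 (Search).** Output an induced copy of $H$. Under $\mathbb P$ the posterior of $\sigma$ is uniform on the induced copies, so this is the task of computing a MAP estimate [1].

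**Criterion 2 (Partial Recovery).** Output $\hat\sigma$ whose *overlap* $|\{i:\hat\sigma(i)=\sigma(i)\}|/m$ is as large as possible.

### C. Sensitivity of an Algorithm

An algorithm receives $H$, $G$ and a random seed, and returns vectors $f_1,\dots,f_m\in\mathbb R^n$. Its output is $\phi(i)=u$ if $f_i(u)\ge 2/3$ and all other entries of $f_i$ are at most $1/3$. Otherwise $\phi(i)$ is undefined. An algorithm that outputs a partial map directly is encoded by standard basis vectors and zero vectors.

**Definition 1.** Let $G\sim\mathrm{ER}(n,p)$, and obtain $G'$ by resampling each vertex pair independently with probability $\zeta$. An algorithm has *sensitivity* at most $\Delta$ if, for every fixed $H$, every $i$ and every $\zeta\in[0,1]$,
$$\mathbb E\|f_i(G)-f_i(G')\|^2\le\Delta\zeta,$$
where both runs use the same seed.

The dependence on $H$ and the running time are unrestricted. Two examples are relevant.

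* **Low-degree polynomials.** Suppose the entries of each $f_i$ have degree at most $k$ in the edge indicators of $G$, and $\mathbb E\|f_i\|^2\le A$. The Fourier expansion gives $\Delta\le2Ak$.
* **Few decisive edges.** Suppose the algorithm outputs $\phi$ directly. Suppose also that, for each $i$, the expected number of edges of $G$ whose deletion changes $\phi(i)$ is at most $R$. Resampling the pairs one at a time gives $\Delta\le4R$. In particular, exhaustive search for the lexicographically first copy has $\Delta\le4|E(H)|$.

## III. Main Results

For $s>0$, consider the following equation for the law of a random variable $Y\in[0,1]$:
$$Y\overset{\mathrm{law}}{=}\big[\,1-s+Y_1+\dots+Y_\xi\,\big]_0^1. \tag{2}$$
Here $\xi\sim\mathrm{Poisson}(d)$, the $Y_i$ are copies of $Y$, and all these variables are independent.

Anantharam and Salez [21] proved that for $H\sim\mathrm{ER}(m,d/m)$, in probability,
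$$\frac1m\max_U\big(e(U)-s|U|\big)\to\Phi_d(s):=\max\Big\{\tfrac d2\Pr(Y_1+Y_2>1)-s\Pr(Y_1+\dots+Y_\xi>s)\Big\}, \tag{3}$$
where the last maximum is over the solutions of (2). They also proved that the maximum density of $H$ converges in probability to
$$\varrho(d):=\sup\{s:\Phi_d(s)>0\}.$$

The algorithmic threshold is the point at which a nonzero solution first exists, whether or not it attains the maximum in (3):
$$\kappa(d):=\sup\{s:\text{ (2) has a solution other than }Y\equiv0\}.$$

**Theorem 1 (Efficient Achievability).** Assume (1) and $t>\kappa(d)$. The following hold under both $\mathbb P$ and $\mathbb Q$.

1. A randomized algorithm running in time $n^{O_{d,t}(1)}$ finds an induced copy of $H$ w.h.p.
2. For every $\eta>0$, a polynomial-time algorithm of sensitivity $O_{d,t,\eta}(1)$ finds an $\eta$-partial copy with probability at least $1-\eta$ for large $m$.

**Theorem 2 (Algorithmic Converse).** Assume (1) and $t<\kappa(d)$. There is $\eta>0$ such that, under $\mathbb Q$, every algorithm of sensitivity $o(m)$ finds an $\eta$-partial copy with probability $o(1)$. The same holds under $\mathbb P$ if $\varrho(d)<t<\kappa(d)$.

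**Proposition 3.** For every $d>0$ we have $\max\{1,\varrho(d)\}\le\kappa(d)\le d+1$. If $d>1$, then $1<\varrho(d)<\kappa(d)$.

*Proof.* See Appendix A. ∎

*Remark 1.* For an integer $s=k\ge2$, iterating (2) from $Y\equiv1$ stays in $\{0,1\}$ and leads to the equation $y=\Pr(\mathrm{Poisson}(dy)\ge k)$. So $\kappa(d)$ crosses the level $k$ at the threshold for the $(k+1)$-core [22]. For example, it crosses $2$ at $d\approx3.35$. As $d\to\infty$, we have $\kappa(d)\sim d$, whereas $\varrho(d)\sim d/2$.

For an arbitrary graph $H$ and an integer $D\ge1$, define
$$\kappa_D(H):=\max_{\emptyset\ne C\subseteq V(H)}\ \min_{\emptyset\ne U\subseteq C,\ |U|\le D}\frac{\bar e_C(U)}{|U|}.$$
This is the degeneracy when $D=1$ and the maximum density when $D=|V(H)|$.

**Theorem 4 (Arbitrary Patterns).** Fix $t>0$, and let $G\sim\mathrm{ER}(n,p)$ with $p=n^{-1/t+o(1)}$. Let $H=H_n$ be any graph on $m=n^{o(1)}$ vertices, and let $1\le D=D_n\le m$.

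*Achievability:* If $\limsup\kappa_D(H)<t$, a randomized algorithm finds an induced copy of $H$ w.h.p. in time $n^{D+O(1)}$.

*Converse:* If $\liminf\kappa_D(H)>t$ and $D\to\infty$, every algorithm of sensitivity $o(D)$ finds a copy of $H$ with probability $o(1)$.

**Theorem 5 (Information-Theoretic Limits).** Assume (1).

1. If $t>\varrho(d)$, the laws of $(G,H)$ under $\mathbb P$ and $\mathbb Q$ have total variation distance $o(1)$. In particular, under $\mathbb Q$ an induced copy of $H$ exists w.h.p. If $t<\varrho(d)$, then under $\mathbb Q$ no copy exists w.h.p.
2. Suppose the convex function $\Phi_d$ is differentiable at $t$. Under $\mathbb P$, w.h.p. every induced copy has overlap at least $-\Phi_d'(t)-o(1)$. Every estimator has overlap at most $-\Phi_d'(t)+o(1)$ w.h.p.

The fraction $-\Phi_d'(t)$ is positive for $t<\varrho(d)$. In that range, any algorithm meeting Criterion 1 also distinguishes $\mathbb P$ from $\mathbb Q$. The last theorem is a low-degree lower bound for this testing problem.

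**Theorem 6 (Low-Degree Testing).** Assume (1). There is $\delta>0$ such that w.h.p. $H$ has the following property. Uniformly over polynomials $g$ of degree at most $\delta m$ in the edge indicators of $G$,
$$\big|\mathbb E_{\mathbb P}[g\mid H]-\mathbb E_{\mathbb Q}\,g\big|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\,g}.$$

## IV. Proof of Main Theorems

We prove Theorems 1 and 2 under $\mathbb Q$. The statements under $\mathbb P$ then follow from Proposition 3 and the first part of Theorem 5, whose proofs do not use Theorems 1 and 2.

### A. Structure of the Pattern

We use the following standard facts, each of which holds w.h.p. for $H\sim\mathrm{ER}(m,d/m)$.

* **(H1)** All degrees are at most $\log m$, and the sum of their squares is at most $(d+1)^2m$. By Cauchy–Schwarz, any $xm$ vertices meet at most $(d+1)\sqrt x\,m$ edges.
* **(H2)** For each fixed $K$, there are at most $\log m$ cycles of length at most $K$.
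* **(H3)** For each $\varepsilon>0$ there is $\delta>0$ such that $e(U)\le(1+\varepsilon)|U|$ whenever $|U|\le\delta m$.
* **(H4)** The empirical law of the neighborhoods of any fixed radius converges to that of the $\mathrm{Poisson}(d)$ Galton–Watson tree.

**Definition 2.** A finite vertex set $U$ is *$s$-removable* in a graph $F$ if
$$e(W)+e\big(W,V(F)\setminus U\big)\le s|W|\qquad\text{for all }W\subseteq U.$$

The left side equals $\bar e_F(U)-\bar e_F(U\setminus W)$. Three properties follow directly.

* **(R1)** If $U$ is removable in $F$, so is each component of $F[U]$. Also, $U\cap C$ is removable in $F[C]$.
* **(R2)** If $U$ is removable in $F$ and $U'$ is removable in $F-U$, then $U\cup U'$ is removable in $F$. With (R1), finite unions of removable sets are removable.
* **(R3)** Any minimizer of $\bar e_F(U)-s|U|$ over the subsets of a given finite set is removable.

A *peeling step* deletes every vertex that lies in an $s$-removable set of size at most $K$ in the current graph.

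**Lemma 7 (Dichotomy).**

1. If $s>\kappa(d)$, there is a constant $K$ such that w.h.p. $O(\log m)$ peeling steps delete all of $H$. For large $K$, the first step leaves an arbitrarily small fraction of the vertices.
2. If $1<s<\kappa(d)$, there is $\delta>0$ such that w.h.p. some set $C$ with $|C|\ge\delta m$ satisfies
$$\bar e_C(U)\ge s|U|\qquad\text{for all }U\subseteq C\text{ with }|U|\le\delta m. \tag{4}$$

*Proof.* See Appendix A. ∎

### B. Proof of the Achievability Theorem

Fix $\kappa(d)<s<t$. Fix a pattern $H$ satisfying (H1), (H2) and the first part of Lemma 7.

**The schedule.** In each peeling step, choose for every deleted vertex $v$ a connected removable set $U_v\ni v$ of size at most $K$. Color these vertices with $(\log m)^{O(1)}$ colors, so that vertices within distance $2K$ get different colors and each color is used at most $m/\log m$ times. Go through the colors in order, deleting what remains of each $U_v$.

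We call these remainders *blocks*, and the blocks of one color form a *batch*. There are $n^{o(1)}$ batches in total. Blocks in a batch are disjoint and non-adjacent. By (R1), each block is $s$-removable in the graph that remains when its batch is reached.

**Algorithm 1.** Take disjoint *pools* in $[n]$ of a common size $N=n^{1-o(1)}$, with $\lceil\log^2n\rceil$ pools for each batch. Start with the empty map $\phi$. Process the batches from last to first, and run one round for each pool $V$ of the current batch:

1. For each unplaced block $U$ of the batch, call an injection $\psi:U\to V$ *valid* if $\phi\cup\psi$ preserves edges and non-edges. Let $\mu_U$ be the expected number of valid injections. Mark each injection independently with probability $1/\mu_U$, and pick the first marked valid one, if any.
2. Discard each pick whose image meets, or is adjacent to, the image of another pick. Add the other picks to $\phi$.

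The running time is $n^{K+O(1)}$.

**Analysis of a round.** Condition on the earlier rounds. No pair meeting $V$ has been examined. A valid injection of $U$ requires $r_U\le s|U|$ edges and at most $Km$ non-edges. Since $Kmp=O(1)$, each injection is valid with probability $q_U\ge c_0p^{r_U}$ for a constant $c_0\in(0,1]$. Put $\lambda=Np^s=n^{\Omega(1)}$. Then $\mu_U=(N)_{|U|}q_U\ge1$.

Let $\psi,\psi'$ be injections of blocks $U,U'$, possibly the same block. Let $W=\{x\in U':\psi'(x)\in\psi(U)\}$, and let $b$ be the number of edges of $G$ required by both. Then
$$\Pr(\psi,\psi'\text{ valid})\le c_0^{-1}q_Uq_{U'}\,p^{-b},\qquad b\le s|W|, \tag{5}$$
where the bound on $b$ is the removability of $U'$. A given $W$ arises for at most a fraction $(K/N)^{|W|}$ of the injections $\psi'$.

Let $X$ count the marked valid injections of $U$. Then $\mathbb EX=1$, and (5) gives
$$\mathbb E[X(X-1)]\le c_0^{-1}(1+K/\lambda)^K\le2/c_0.$$
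Hence $\Pr(X\ge1)\ge1/\mathbb EX^2\ge c_0/3$.

Next fix $U'\ne U$, and consider pairs of marked valid injections of $U$ and $U'$.

* The expected number of pairs with disjoint but adjacent images is at most $K^2p$.
* If $U'$ spans a forest and has no common neighbor with $U$, then $b\le|W|-1$ for nonempty $W$. As $Np\ge1$, the expected number of intersecting pairs is $O(1/N)$.
* By (H1) and (H2), there are only $O(\log^2m)$ other blocks $U'$. For each of them, the expected number of intersecting pairs is $O(1/\lambda)$.

A batch has at most $m/\log m$ blocks, so the pick of $U$ is discarded with probability $o(1)$. Each round therefore places $U$ with probability at least $c_0/4$. The total failure probability is at most $m(1-c_0/4)^{\log^2n}=o(1)$. This proves the first part of Theorem 1.

**Bounded sensitivity.** Keep only the vertices that are deleted in the first peeling step and have degree at most $\Lambda$. For large constants $K$ and $\Lambda$, w.h.p. this omits at most $\eta m/2$ vertices. The remaining graph has a schedule with $O(1)$ batches, if we drop the limit on the size of a batch.

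Modify the algorithm as follows. Use one round per batch, and let validity require only the edges, so that $c_0=1$. Mark with probability $A/\mu_U$ for a large constant $A$, and discard nothing. A block makes no pick if a block to which it attaches has none.

The pick of a block depends recursively on the picks of at most $R=O(1)$ blocks, where $R$ does not depend on $A$. Deleting an edge that none of these picks uses changes none of them. So the sensitivity is $O(1)$.

Call a block *eligible* if all blocks to which it attaches are good. Call it *good* if it is eligible and has a pick disjoint from the picks of the other eligible blocks in its batch. The picks of the good blocks form a copy of the subgraph they cover.

The second moment bound shows that an eligible block has a pick with probability at least $1-1/A-o(1)$. Its pick meets another eligible pick with probability $O(m/N+\log^2m/\lambda)=o(1)$. So the expected fraction of vertices in blocks that are not good is at most $R/A+o(1)$. Markov's inequality with $A$ large completes the proof of Theorem 1. ∎

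### C. Proof of the Converse Theorem

We run the algorithm along a slowly changing sequence of base graphs.

**Lemma 8.** Fix $H$ and a set $C$ of $c\to\infty$ pattern vertices, and let $D\le c$ and $p\to0$. Suppose an algorithm has sensitivity $\Delta=o(D)$ and succeeds with probability at least a constant $\theta>0$. Fix a positive integer $L$ and $\tau>0$. There are a multiple $T=o(c)$ of $2L$ and random graphs $G_0,\dots,G_T$ with the following properties.

1. With probability at least $e^{-o(c)}$, the algorithm, run with one seed, succeeds on every $G_j$, and any two consecutive outputs are both defined and different on at most $D$ vertices of $C$.
2. The union $\bar G$ of the $G_j$ has independent edges, each present with probability at most $\bar p=(1+\tau L)p$.
3. Let $F$ be a set of at most $Ac$ pairs determined by the seed and $G_0,\dots,G_j$. If $\tau$ is large in terms of the constants $A,\alpha>0$, then $G_{j+T/L}$ contains more than $\alpha c$ pairs of $F$ with probability at most $e^{-c}$.

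*Proof.* Choose $T\to\infty$ with $\Delta c/D=o(T)$ and $T=o(c)$. Let $G_0\sim\mathrm{ER}(n,p)$, and obtain each graph from the previous one by resampling at rate $\zeta=\tau L/T$. Part 2 is immediate. The probability in part 3 is at most $2^{Ac}(e^{-\tau}+p)^{\alpha c}$.

Call a step *good* if both of its runs succeed and their outputs are close in the stated sense. Given the seed, the set of pairs that were not resampled, and the values on those pairs, the two graphs are independent and identically distributed. So both runs succeed with probability at least $\theta^2$.

Each vertex with two different images contributes at least $1/9$ to $\sum_{i\in C}\|f_i(G_0)-f_i(G_1)\|^2$. By Markov's inequality, a step is good with probability at least $\theta^2-9\Delta\zeta c/D\ge\theta^2/2$.

Let $S$ be the transition operator of the chain (graph, seed), restricted to good steps. It is self-adjoint, by reversibility. Since $T$ is even, the spectral theorem and Jensen's inequality give
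$$\Pr(\text{all steps are good})=\langle1,S^T1\rangle\ge\langle1,S1\rangle^T\ge(\theta^2/2)^T.\qquad∎$$

To prove Theorem 2, fix $t<s<\kappa(d)$. Fix a pattern satisfying (H1)–(H3) and a set $C$ as in (4). Decrease $\delta$ so that (H3) holds with $\varepsilon=(s-1)/2$.

**Step 1: two properties of $C$.** First, for a constant $\gamma>0$,
$$e(C)\ge|C|+\gamma m. \tag{6}$$
Indeed, (4) implies that $H[C]$ has minimum degree at least two. A connected set of $\ell$ vertices of degree two meets at most $\ell+1$ edges, and only $\ell$ if it is a cycle. So the vertices of degree two form paths with at most $1/(s-1)$ vertices each. Let $x$ be the sum of the degrees of the other vertices. Then $|C|\le x/3+x/(s-1)$ and $e(C)-|C|\ge x/6$, which gives (6).

Second, let $k(\cdot)$ count the components of an induced subgraph of $H$. There is $\alpha_0>0$ such that
$$\bar e_C(U)\ge s|U|+k(C\setminus U)-o(m)\qquad\text{for }U\subseteq C,\ |U|\le\alpha_0m. \tag{7}$$
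To see this, let $Z$ be the union of the components $W$ of $H[C\setminus U]$ with $|W|\le\delta m$. Each such $W$ satisfies
$$e(W,U)\ge s|W|-e(W)\ge(s-1)|W|/2.$$
By (H1), $|U\cup Z|\le\delta m$ when $\alpha_0$ is small. Applying (4) to $U\cup Z$ gives
$$\bar e_C(U)=\bar e_C(U\cup Z)-e(Z)\ge s|U|+\sum_W\big(s|W|-e(W)\big).$$
Every summand is nonnegative. It is at least one if $W$ is a tree or $|W|\ge2/(s-1)$. By (H2), this covers all but $\log m+1/\delta$ components of $H[C\setminus U]$, which proves (7).

Choose $\alpha>0$ with $4\alpha\le\min\{\alpha_0,\delta\}$ and $(3t+2)\alpha\le\gamma/2$. Then choose $0<\eta\le\alpha$ with
$$(d+1)\sqrt\eta\le\alpha\min\{1,(s-t)/2\}.$$

**Step 2: a forbidden structure.** A *near-copy* is an injection $\psi:C\setminus B\to[n]$, where $B\subseteq C$ and $|B|\le\eta m$. Its image graph is the image of $H[C\setminus B]$.

Consider a sequence $\psi_0,\dots,\psi_L$ of near-copies. For $\ell\ge1$, let $F$ be the union of the earlier image graphs, and let $U$ be the set of vertices that $\psi_\ell$ maps outside $V(F)$. Call the sequence a *ladder* if each $\psi_\ell$ with $\ell\ge1$ has $|U|\le3\alpha m$ and is of one of two types:

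* Type 1: $|U|\ge\alpha m$.
* Type 2: at most $\alpha m$ edges of its image graph lie in $F$.

We claim that for a large constant $L$ and any constant $\tau$, the graph $\bar G$ contains all image graphs of some ladder with probability at most $m^{-m}$.

Give $\psi_\ell$ the weight $\bar p^{\,r}$, where $r$ counts its image edges outside $F$. The probability that a given ladder is present is at most the product of its weights. Fix $F$. It has $O(m)$ vertices and maximum degree $O(\log m)$. There are at most $3^m$ choices of $B$ and $U$.

For type 1, take a spanning forest of $H[C\setminus(B\cup U)]$, with $k$ components. Each root has $O(m)$ possible images. Given the image of its parent, each other vertex contributes total weight at most $O(\log m)+O(m)\bar p=O(\log m)$. The two terms correspond to the edge to the parent lying inside or outside $F$. All edges meeting $U$ lie outside $F$. So the total weight is at most
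$$m^{\,t|U|+k-\bar e_{C\setminus B}(U)+o(m)}.$$
By (7) and (H1),
$$\bar e_{C\setminus B}(U)=\bar e_C(U\cup B)-\bar e_C(B)\ge s|U|+k-(s-t)\alpha m/2-o(m).$$
The total weight of type 1 is therefore at most $m^{-(s-t)\alpha m/2+o(m)}$.

For type 2, at least $e(C)-2\alpha m$ image edges lie outside $F$. By (6), the total weight is at most
$$m^{\,|C|+3t\alpha m-e(C)+2\alpha m+o(m)}\le m^{-\gamma m/2+o(m)}.$$
There are at most $(n+1)^m$ choices of $\psi_0$. The claim follows for large $L$.

**Step 3: a successful algorithm builds a ladder.** Suppose an algorithm of sensitivity $o(m)$ finds an $\eta$-partial copy with probability at least $\theta>0$ along a subsequence. Apply Lemma 8 with $D=\lfloor\alpha m\rfloor$. Restrict each successful output to a near-copy by a fixed rule. On the event in part 1, each near-copy uses at most $(\alpha+\eta)m\le2\alpha m$ base vertices that its predecessor does not use.

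Select the near-copy at time $0$. After each selection, make the next one as soon as the current near-copy maps at least $\alpha m$ vertices outside the selected images, or $T/L$ steps have passed. This produces $L+1$ near-copies, and each one after the first has $|U|\le3\alpha m$.

A selection of the first kind has type 1. By part 3 of Lemma 8 with $\tau$ large, every selection of the second kind has type 2, except with probability $(T+1)e^{-|C|}$. Hence
$$e^{-o(m)}\le m^{-m}+(T+1)e^{-\delta m},$$
a contradiction. The constants do not depend on the typical pattern that was fixed, so averaging over $H$ proves Theorem 2. ∎

### D. Proof of the Theorem for Arbitrary Patterns

**Achievability.** Fix $\limsup\kappa_D(H)<s<t$. Repeatedly delete from the current set $C$ a nonempty set $U$ with $|U|\le D$ that minimizes $\bar e_C(U)/|U|$. The minimum $r$ is at most $s$. For $W\subseteq U$, minimality gives $\bar e_C(U)-\bar e_C(U\setminus W)\le r|W|$, so $U$ is $s$-removable.

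Run Algorithm 1 with $K=D$ and one block per batch. There are at most $m=n^{o(1)}$ batches, and nothing is ever discarded. The bound $\Pr(X\ge1)\ge c_0/3$ still holds, because $Dmp=o(1)$ and $D^2/\lambda=o(1)$.

**Converse.** Fix $t<s'<s<\liminf\kappa_D(H)$. Let $C$ attain $\kappa_D(H)$, and put $c=|C|$. Call a set of $v$ base vertices *dense* if it spans at least $s'v$ edges. For $v=O(m)$ and edge probability $\bar p=O(p)$, a dense set of size $v$ exists with probability at most
$$n^v(v^2\bar p)^{s'v}\le n^{-\gamma v}, \tag{8}$$
for a constant $\gamma>0$.

If $e(C)\ge sc$, then w.h.p. no copy exists. Otherwise $c>D$, and $e(C)\ge c/2$ because $H[C]$ has no isolated vertex. Choose $M$ with $s(1-1/M)\ge s'$ and an integer $L\ge4s'M$. Suppose the algorithm succeeds with probability bounded away from zero along a subsequence, and work on the event in part 1 of Lemma 8.

Consider the successive copies of $H[C]$. A step that introduces $w$ new base vertices has $w\le D$, so it introduces at least $sw$ new edges. If the number of base vertices used ever exceeds $Mc$, then at the first such time they form a dense set in $\bar G$.

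Otherwise, consider the copies at times $0,T/L,\dots,T$. By part 3 of Lemma 8, except with probability $Le^{-c}$, each shares at most $c/4$ edges with the earlier ones. Together they have at least $Lc/4\ge s'Mc$ edges on at most $Mc$ vertices.

In both cases $\bar G$ has a dense set of size between $c$ and $(M+1)c$. By (8), $e^{-o(c)}\le2n^{-\gamma c}+Le^{-c}$, a contradiction. This proves Theorem 4. ∎

### E. Proof of the Information-Theoretic Limits

Let $L_H$ be the density of the law of $G$ given $H$ under $\mathbb P$, relative to $\mathrm{ER}(n,p)$. Norms are taken in $L^2(\mathrm{ER}(n,p))$.

**Lemma 9.** Let $s\ge1$, $m\le n$ and $0<p<1$. Let $\mathcal A_s$ be the class of graphs of maximum density at most $s$. For $H\sim\mathrm{ER}(m,p)$,
$$\mathbb E\big[\mathbf 1\{H\in\mathcal A_s\}\,\|L_H\|^2\big]\le\sum_{v\ge0}(44m^s/n)^v.$$

**Lemma 10.** Assume (1) and fix $\varepsilon>0$. Under $\mathbb P$, w.h.p. the following holds for all $U\subseteq C\subseteq[m]$. The number of induced copies of $H[C]$ that differ from $\sigma$ exactly on $U$ is at most $m^{\,t|U|-\bar e_C(U)+\varepsilon m}$.

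These lemmas are proved in Appendices B and C.

**Proof of Theorem 5, part 1.** If $t>\varrho(d)$, choose $\max\{1,\varrho(d)\}<s<t$. Under $\mathbb Q$, the variable $\mathbf 1\{H\in\mathcal A_s\}L_H(G)$ has mean $1-o(1)$. By Lemma 9 its second moment is at most $1+o(1)$. So it tends to one in $L^1$, and the total variation distance vanishes.

If $t<s<\varrho(d)$, then w.h.p. some nonempty $U$ has $e(U)\ge s|U|$. Under $\mathbb Q$, the expected number of copies of $H[U]$ given $H$ is at most $(np^s)^{|U|}=o(1)$.

**Proof of Theorem 5, part 2.** Let $C_s$ maximize $e(C)-s|C|$. Then $-|C_s|/m$ is a subgradient of the convex function on the left side of (3). Hence $|C_s|/m\to-\Phi_d'(t)$ in probability, as first $m\to\infty$ and then $s\to t$.

For achievability, take $s>t$ and $C=C_s$. Maximality gives $\bar e_C(U)\ge s|U|$ for all $U\subseteq C$. By Lemma 10, every induced copy differs from $\sigma$ on at most $\varepsilon m/(s-t)$ vertices of $C$. Let $\varepsilon\to0$ and then $s\downarrow t$.

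For the converse, take $s<t$ and $C=C_s$, and reveal $\sigma|_C$ to the estimator. The posterior is uniform on the set $\Omega$ of induced copies of $H$ that extend $\sigma|_C$.

Given $H$ and $\sigma|_C$, let $\mathbb Q'$ be the law of $G$ when only $H[C]$ is planted. The true conditional law of $G$ has density $|\Omega|/\mathbb E_{\mathbb Q'}|\Omega|$ relative to $\mathbb Q'$. This density is below $1/m$ with probability at most $1/m$. So w.h.p.
$$|\Omega|\ge\tfrac1m\,\mathbb E_{\mathbb Q'}|\Omega|=m^{\,t(m-|C|)-e([m])+e(C)+o(m)}.$$

For $W$ disjoint from $C$, maximality gives $e(C\cup W)-e(C)\le s|W|$. By Lemma 10, the fraction of $\Omega$ that agrees with $\sigma$ exactly on $C\cup W$ is at most $m^{-(t-s)|W|+2\varepsilon m}$. There are at most $2^m$ sets $W$, and $\varepsilon$ is arbitrary. So a posterior sample agrees with $\sigma$ on $o(m)$ vertices outside $C$, in expectation.

Write $\nu_i$ for the posterior law of $\sigma(i)$. We have shown that $\mathbb E\sum_{i\notin C}\sum_u\nu_i(u)^2=o(m)$. Cauchy–Schwarz gives $\mathbb E\sum_{i\notin C}\max_u\nu_i(u)=o(m)$. Thus w.h.p. any estimator is correct on at most $|C|+o(m)$ vertices. Let $s\uparrow t$. ∎

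**Proof of Theorem 6.** For a graph $F$ with $v$ vertices, none isolated, let
$$\chi_F(G)=\prod_{e\in F}\frac{G_e-p}{\sqrt{p(1-p)}}.$$
Let $a_F(H)$ be the average of this product over all injective placements of $F$ on $V(H)$. The Fourier coefficient of $L_H$ at $F$ is $a_F(H)(m)_v/(n)_v$. So the largest squared ratio of mean difference to standard deviation, over polynomials of degree at most $k$, is
$$\sum_{F:\,1\le|E(F)|\le k}\frac{(m)_v^2}{(n)_v\,|\mathrm{Aut}(F)|}\,a_F(H)^2, \tag{9}$$
where the sum is over isomorphism classes.

Fix $1<s<t$. By (H3), there is $\delta_0>0$ such that w.h.p. every induced subgraph of $H$ on $m'=\lfloor\delta_0m\rfloor$ vertices lies in $\mathcal A_s$. Call this event $\mathcal E$. Let $H'$ be a uniformly random such subgraph, let $n'=\lfloor\delta_0^2n/10\rfloor$, and let $k\le m'/4$.

For $v\le2k$ we have $a_F(H)=\mathbb E[a_F(H')\mid H]$ and $(m)_v^2/(n)_v\le(m')_v^2/(n')_v$. By Jensen's inequality, (9) is at most $\mathbb E[\|L_{H'}\|^2-1\mid H]$, where $L_{H'}$ refers to the parameters $(n',m',p)$. By Lemma 9, the expectation of this nonnegative quantity on $\mathcal E$ is $o(1)$. Markov's inequality finishes the proof. ∎

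## V. Conclusion and Future Research Direction

In the regime (1), the single equation (2) governs both limits of subgraph alignment. Algorithms of low sensitivity stop finding copies when a nonzero solution appears. Alignment becomes statistically possible when such a solution makes the expression in (3) positive.

Several questions remain. Theorems 2, 4 and 6 give lower bounds only for the stated classes of algorithms, and a reduction from a standard hardness assumption would be valuable. For $t<\varrho(d)$ in the pair model, our lower bound concerns testing, and a direct bound for search is open. We have not treated the critical values of $t$, or the case $n=m^{1+o(1)}$. Finally, an extension of Theorem 4 to all patterns of polynomial size would have to account for their symmetries.

## Appendix A: Proofs of Lemma 7 and Proposition 3

**The equation on the tree.** Consider the $\mathrm{Poisson}(d)$ Galton–Watson tree. We claim that for $s>\kappa(d)$ the root almost surely lies in a finite $s$-removable set. For $s<\kappa(d)$, with positive probability it lies in none.

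Minimize $\bar e(U)-s|U|$ over sets of vertices at depth less than $r$. A minimizer is removable by (R3). Adding a removable set to a minimizer does not increase the objective. So the root lies in a finite removable set if and only if it lies in a minimizer for some $r$.

Let $a_v$ and $b_v$ be the minima in the subtree of $v$, with $v\in U$ and $v\notin U$ respectively. Putting the parent of $v$ into $U$ raises the cost of this branch by
$$Y_v=1+\min\{a_v,b_v\}-\min\{a_v+1,b_v\}=[1+a_v-b_v]_0^1.$$
Moreover $a_v-b_v=-s+\sum_wY_w$, where $w$ runs over the children of $v$, and $Y_v=1$ at depth $r$. This is the iteration of (2) started from $1$. The root lies in a minimizer exactly when the values of its children sum to at most $s$.

As $r\to\infty$, these values decrease to a solution of (2). By monotonicity, it stochastically dominates every solution for every parameter $s'\ge s$. If $s>\kappa(d)$, the limit is zero. If $s<\kappa(d)$, it is nonzero, and the limiting sum exceeds $s$ with positive probability. This proves the claim.

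Every solution is nonzero when $s<1$, so $\kappa(d)\ge1$. For an integer $s>d$, the iterates are Bernoulli variables whose means shrink by a factor of at most $d/s$ at each step. So $\kappa(d)\le d+1$.

**Separators.** Suppose a graph has maximum density at most $1+\varepsilon$, and put $K_0=\lceil1/\varepsilon\rceil$. Then one can delete at most a fraction $3\varepsilon$ of its vertices so that all components have size at most $K_0$.

Indeed, take a spanning tree of a component with $v>K_0$ vertices. Delete one endpoint of each of the at most $\varepsilon v+1\le2\varepsilon v$ other edges. Split the tree by repeatedly deleting a lowest vertex whose remaining subtree has more than $K_0$ vertices. This deletes at most $\varepsilon v$ further vertices.

**Proof of Lemma 7, part 1.** Since $s>1$, we can choose $\varepsilon$ with $\beta:=1-3\varepsilon-(1+\varepsilon)/s>0$. Take $\delta$ from (H3), as small as desired. By the claim and (H4), for a large $K\ge K_0$ the first step leaves at most $\delta m$ vertices w.h.p.

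Let $C$ be the set remaining before a later step. Choose $B\subseteq C$ with $|B|\ge(1-3\varepsilon)|C|$ whose components have size at most $K_0$. Let $U$ minimize $\bar e_C(U)-s|U|$ over $U\subseteq B$. Then
$$-s|U|\le\bar e_C(B)-s|B|\le-s\beta|C|.$$
By (R3) and (R1), the step deletes all of $U$. So each step deletes at least a fraction $\beta$ of the remaining vertices.

**Proof of Lemma 7, part 2.** Choose $s<s'<\kappa(d)$ and $\varepsilon>0$ with $s'(1-4\varepsilon)>s$. In this proof, "removable" means $s'$-removable. Let $\theta>0$ be the probability that the root lies in no finite removable set. Choose $\delta<\theta/4$ so that (H3) holds for sets of size up to $2\delta m$.

Let $X_K$ be the set of vertices of $H$ that lie in a removable set of size at most $K$. By (R1) and (H4), $|X_K|/m\to x_K$ in probability, where $x_K\uparrow1-\theta$. Fix $K$ with $x_K>1-\theta-\varepsilon\delta/3$, and put $C_0=[m]\setminus X_K$.

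Call $v\in C_0$ *bad* if it lies in a connected set $U$ of size at most $K_0$ that is removable in $H[C_0]$. Suppose all vertices within distance $K_0$ of such a $v$ have degree at most $\Lambda$. For each neighbor of $U$ in $X_K$, add to $U$ a removable set of size at most $K$ containing that neighbor. By (R2), the result is removable in $H$. So $v\in X_{K'}\setminus X_K$, where $K'=K_0(1+\Lambda K)$. Taking $\Lambda$ large shows that w.h.p. at most $\varepsilon\delta m$ vertices are bad.

Now let $U\subseteq C_0$ have size between $\delta m$ and $2\delta m$. Deleting a separator and the bad vertices leaves a set $B\subseteq U$ with $|B|\ge(1-4\varepsilon)|U|$ and components of size at most $K_0$. By (R3) and (R1), the only minimizer of $\bar e_{C_0}(W)-s'|W|$ over $W\subseteq B$ is empty. Therefore
$$\bar e_{C_0}(U)\ge\bar e_{C_0}(B)\ge s'|B|>s|U|. \tag{10}$$

Starting from $C=C_0$, repeatedly delete a set that violates (4). The union $U^*$ of the deleted sets always satisfies $\bar e_{C_0}(U^*)\le s|U^*|$. Its size grows by at most $\delta m$ at a time, so by (10) it never reaches $\delta m$. The process ends with a set that satisfies (4) and has at least $(\theta-\delta-o(1))m\ge\delta m$ vertices. ∎

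**Proof of Proposition 3.** Let $s>\kappa(d)$, and let $C$ be a set of maximum density. By part 1 of Lemma 7 and (R1), w.h.p. $C$ can be emptied by deleting $s$-removable sets of size at most $K$ one at a time. The quantity $e(C)-s|C|$ never decreases during this process and ends at zero. Hence $s\ge\varrho(d)$, and so $\kappa(d)\ge\varrho(d)$.

If $d>1$, the giant component has linearly more edges than vertices, so $\varrho(d)>1$. Put $\varepsilon=(\varrho(d)-1)/2$, and take $\delta$ from (H3). Initially $|C|>\delta m$, and the quantity is at least $-(s-\varrho(d)+o(1))m$. When the size first drops to $\delta m$ or below, the quantity is at most $-\varepsilon(\delta m-K)$. Thus $s\ge\varrho(d)+\varepsilon\delta$. Since $\varepsilon$ and $\delta$ do not depend on $s$, we get $\kappa(d)>\varrho(d)$. ∎

## Appendix B: Proof of Lemma 9

For bits $a,b$, put $\ell(a,b)=\mathbf 1\{a=b\}/(p^a(1-p)^{1-a})$. Let $\sigma,\sigma'$ be independent uniform injections. Let $\omega=\sigma'^{-1}\circ\sigma$, a partial injection of $[m]$. Averaging over $G$ gives
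$$\|L_H\|^2=\mathbb E_\omega\prod_{e\subseteq\mathrm{dom}\,\omega}\ell(H_e,H_{\omega(e)}),$$
where the product is over vertex pairs.

Let $Z$ be the set of vertices on cycles of $\omega$, including its fixed points. The pairs inside $Z$ are permuted by $\omega$. All other pairs lie on disjoint paths, and the product along each path has expectation one over $H$.

Bound $\mathbf 1\{H\in\mathcal A_s\}$ by $\mathbf 1\{H[Z]\in\mathcal A_s\}$. The expectation over $H$ then equals the number of graphs on $Z$ that lie in $\mathcal A_s$ and have $\omega|_Z$ as an automorphism.

The map $\omega$ agrees with a given permutation of a given $v$-set with probability $1/(n)_v$. Let $u_v$ be the number of unlabeled $v$-vertex graphs in $\mathcal A_s$. By the orbit–stabilizer theorem, the expectation in the lemma is at most
$$\sum_{v=0}^m\binom mv\frac{v!\,u_v}{(n)_v}\le\sum_{v=0}^m(m/n)^vu_v.$$

A connected graph in $\mathcal A_s$ on $w$ vertices consists of one of at most $4^w$ unlabeled trees and at most $J=(s-1)w+1$ further edges. Those edges can be chosen in at most $\sum_{j\le J}w^{2j}/j!\le w^Je^w$ ways. There are at most $2^v$ lists of component sizes. Using $w\le2^w$, we obtain $u_v\le(16e\,v^{s-1})^v\le(44m^{s-1})^v$. ∎

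## Appendix C: Proof of Lemma 10

Assume that $\sigma$ is the identity on $[m]$. A *partial automorphism* is an isomorphism $\omega$ from some $H[A]$ onto an induced subgraph of $H$.

**Step 1.** We show that for every $\varepsilon>0$, w.h.p. every partial automorphism with domain $A$ and set of moved vertices $U$ satisfies
$$\bar e_A(U)\le|U|+\varepsilon m. \tag{11}$$

Fix an integer $K\ge\max\{3,4/\varepsilon\}$ and a partial injection $\omega$ with domain $A$. A moved vertex has *class* $k$ if it lies on a cycle of length $k<K$, and class $K$ otherwise.

The pairs inside $A$ that meet $U$ lie on disjoint orbits of $\omega$. Each orbit is either a cycle or a path whose last pair is not inside $A$. A pair inside $A$ that meets $U$ has class $k<K$ if its orbit is a cycle of length $k$ and $\omega^k$ fixes both of its endpoints. Otherwise it has class $K$.

Give class $k$ the weight $w_k=1-1/k$. Let $v_k$ and $e_k$ count the moved vertices and the edges of $H$ of class $k$, for $2\le k\le K$.

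There are at most $(K+1)^m$ ways to choose the fixed points and the vertex classes. Given these choices, there are at most $m^{\sum_kw_kv_k+m/K}$ maps $\omega$, since a $k$-cycle through a prescribed vertex is specified by $k-1$ images.

Let $w(O)$ be the total weight of the pairs of an orbit $O$ that lie inside $A$. Then $w(O)\le|O|-1$, except possibly for orbits whose pairs have their endpoints exchanged by a power of $\omega$. There are at most $m$ such orbits, and they satisfy $w(O)\le|O|$.

Let $Y$ be the total weight of the orbits that consist only of edges. By independence of the orbits,
$$\mathbb E\,p^{-Y}\le\prod_O\big(1+p^{|O|-w(O)}\big)\le(1+p)^{m^2}2^m=e^{O(m)}.$$
If $\omega$ is a partial automorphism, then $Y=\sum_kw_ke_k$. Markov's inequality and a union bound show that w.h.p. every partial automorphism satisfies $\sum_kw_k(e_k-v_k)\le2m/K$.

Apply this also to the restriction of $\omega$ to its fixed points and its vertices of class at most $k$. That restriction keeps every edge of class at most $k$. Hence
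$$S_k:=\sum_{l\le k}w_l(e_l-v_l)\le2m/K\qquad\text{for all }k\le K.$$
Since $1/w_k$ is decreasing and $1/w_2=2$, summation by parts gives
$$\sum_k(e_k-v_k)=\frac{S_K}{w_K}+\sum_{k<K}S_k\Big(\frac1{w_k}-\frac1{w_{k+1}}\Big)\le\frac{4m}K.$$
This proves (11).

**Step 2.** Condition on a pattern satisfying (H1), (H2) and (11). Fix $C$ and a partition $U=U_0\cup U_1$, where $U_0$ is to be mapped into $[m]$ and $U_1$ outside it. Put $A=C\setminus U_1$. The restriction of the copy to $A$ is a partial automorphism with moved set $U_0$.

Let $k$ be the number of components of $H[A]$ contained in $U_0$. Following a spanning forest shows that there are at most $m^k(\log m)^m$ such partial automorphisms.

Suppose there is at least one. Remove the tree components contained in $U_0$ from its domain, and apply (11) to what is left. Each removed component has one more vertex than it has edges, so their number is at most $|U_0|-\bar e_A(U_0)+\varepsilon m$. By (H2), only $o(m)$ components contain a cycle.

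Each partial automorphism has at most $n^{|U_1|}p^{\bar e_C(U_1)}$ extensions to $U_1$ in expectation. Also $\bar e_C(U)=\bar e_A(U_0)+\bar e_C(U_1)$ and $t>1$. So the expected number of copies is at most $m^{\,t|U|-\bar e_C(U)+\varepsilon m+o(m)}$.

Markov's inequality and a union bound over the $4^m$ choices of $(C,U_0,U_1)$ prove the lemma with $2\varepsilon$ in place of $\varepsilon$. ∎
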